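# Loss of nestedness and nowhere smooth minimizers in unequal dimensional optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport from dimension $m\ge3$ to dimension one when nestedness has just failed. The target is either prescribed or chosen to minimize transport plus congestion. For smooth data which satisfy a convexity-type condition and lie near a non-degenerate boundary point of the nested class, we show that regularity is governed by the parity of $m$ and by a billiard map. If $m$ is even, the potential of a non-nested solution has exactly two singular points. If $m$ is odd, it is nowhere $C^\infty$ on an interval when the rotation number of the billiard is irrational, and has countably many singular points otherwise. Thus $C^\infty$ partial regularity fails between unequal dimensions, even for the quadratic cost, the uniform measure on a ball and a polynomial density on a polynomial arc. We also give an explicit Brenier map, between uniform measures, which is smooth on no open set. Finally, in all dimensions and for positive densities, we prove that continuity of the optimal map implies generalized nestedness when the relevant level sets are connected.

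## 1 Introduction

Let $\mu$ be a probability measure on $X\subset\mathbb R^m$, and let $\mathcal T_c(\mu,\nu)$ be the optimal cost of transporting it to a measure $\nu=\bar\nu\,dy$ on $Y\subset\mathbb R^n$, where $m>n$. We consider this transport problem together with the minimization of

$$\nu\mapsto \mathcal T_c(\mu,\nu)+\int_Yf(\bar\nu)\,dy+\int_YV\,d\nu. \tag{1}$$

Minimizers of (1) are the Cournot–Nash equilibria of a game with congestion, in which agents have types $x$ and choose strategies $y$ [3].

The known theory rests largely on *nestedness*, introduced for $n=1$ by Chiappori, McCann and Pass [5] after earlier work of Pass [13]. McCann and Pass [10] extended the notion to all $n$. They showed that the Kantorovich potential solves a non-local equation in general, and obtained higher regularity in cases where that equation becomes local. Nenna and Pass [11] found conditions under which minimizers of functionals such as (1) are nested, and then bootstrapped the optimality condition to smoothness; see also [12, 1]. This leaves two questions. Is nestedness needed for continuity of the optimal map, as conjectured in [5] and recalled in [11]? And what happens to a minimizer when the data leave the nested class?

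When $m=n$, the answer to the analogous second question is reassuring. For smooth positive densities and a smooth, bi-twisted, non-degenerate cost, De Philippis and Figalli [6] proved that the optimal map is $C^\infty$ outside a closed null set; see [4] for a recent bound on the dimension of this set. We show that this fails when $m>n$. Once nestedness is lost, some agents are indifferent between two strategies. These ties carry singularities from one strategy to another, and can spread them densely.

The singularities move by the circle map which John [9] attached to the Dirichlet problem for the wave equation. It is now called the chess billiard and also governs internal waves [8]. The role of parity resembles that in Huygens' principle and in Newton's theorem on ovals [2]. To our knowledge neither mechanism has appeared in the regularity theory of optimal transport.

**Main results.**

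- Theorem 7 treats $m\ge3$, $n=1$ and smooth data satisfying (H1)–(H2), close to data which are *critical* in the sense of Definition 6. If the model is not nested, nestedness fails on one interval $J$. For even $m$, the potential is singular only at the two ends of $J$. For odd $m$, it is nowhere $C^\infty$ on $J$ if and only if a rotation number is irrational. The same holds for the density of the minimizer of (1).
- Corollary 10 shows that, for odd $m$, the nowhere smooth case occurs arbitrarily close to all critical data. It gives examples with the quadratic cost, a ball, a connected target and polynomial data.
- Theorem 3 treats the quadratic cost from the uniform measure on a round cylinder in $\mathbb R^m$ to two skew segments at angle $\theta$. The optimal map is smooth on no open set if and only if $m$ is odd and $\theta/\pi$ is irrational. Corollary 4 deduces nowhere smooth examples for all $m\ge n+2$.
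- Theorem 1 shows that, for positive densities and connected level sets, continuity of the optimal map implies generalized nestedness, for every $n$.

In our examples the potential is $C^k$ outside a finite set for each finite $k$ (when $n=1$). It is infinite differentiability which fails on open sets.

**Organization of the paper.** Section 2 recalls the framework, proves Theorem 1 and collects some elementary tools. Section 3 treats the cylinder, where the mechanism is explicit. Section 4 treats general data near the boundary of the nested class.

## 2 Unequal dimensional transport and nestedness

Throughout, $X$ and $Y$ are bounded and open, $X$ is connected, and $\mu=\bar\mu\,dx$ and $\nu=\bar\nu\,dy$ have positive densities. The cost $c\in C^2(\bar X\times\bar Y)$ is *twisted* ($y\mapsto D_xc(x,y)$ is injective on $\bar Y$) and *non-degenerate* ($D^2_{xy}c$ has rank $n$). Smooth means $C^\infty$.

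For $v\in C(\bar Y)$ put

$$F(x,y)=c(x,y)-v(y),\qquad u(x)=\min_{\bar Y}F(x,\cdot),\qquad \partial^cv(y)=\{x\in X:F(x,y)=u(x)\}.$$

For almost every $x$ the minimum is attained at a single point $T_v(x)$, and $Du(x)=D_xc(x,T_v(x))$. If $(T_v)_\#\mu=\nu$, then $T=T_v$ is the optimal map and $v$ is the Kantorovich potential, which is unique up to a constant [14].

Where $v$ is differentiable,

$$\partial^cv(y)\subseteq X_=(y,Dv(y)):=\{x\in X:D_yc(x,y)=Dv(y)\}.$$

*Generalized nestedness* means that equality holds for $\nu$-almost every $y$. For $n=1$ define $X_\ge$ and $X_>$ in the same way, and choose $k(y)$ so that $\mu(X_\ge(y,k(y)))=\nu((-\infty,y])$. The model is *nested* if $X_\ge(y_0,k(y_0))\subseteq X_>(y_1,k(y_1))$ whenever $y_0<y_1$. This implies generalized nestedness [10, 11].

### 2.1 A necessary condition for continuity

The next result was proved in [10, Theorem 4] when both potentials are $C^2$. Connectedness cannot be dropped [10, Example 5].

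**Theorem 1.** *Suppose that the optimal map has a continuous representative $T:X\to\bar Y$. If $v$ is differentiable at $y\in Y$, then $\partial^cv(y)$ is a union of connected components of $X_=(y,Dv(y))$. In particular, generalized nestedness holds if these level sets are connected for $\nu$-almost every $y$.*

*Proof.* Since $Du=D_xc(\cdot,T)$ is continuous, $u\in C^1(X)$. The twist condition then gives $\partial^cv(y)=T^{-1}(y)$, a relatively closed set. We show that it is open in the level set.

Let $T(x_0)=y$. Choose $C^1$ coordinates $(p,z)$ centred at $x_0$ with $p=D_yc(x,y)-Dv(y)$. Note that $T\ne y$ wherever $p\ne0$. For $x=(p,0)$, the inequality $c(x,T(x))+c(x_0,y)\le c(x,y)+c(x_0,T(x))$ and the continuity of $T$ give

$$(p+o(|p|))\cdot(T(x)-y)\le0.$$

So on a small sphere $|p|=\delta$ the vector $T(p,0)-y$ is never a non-negative multiple of $p$. Hence $T(\cdot,0)-y$ has the same Brouwer degree on $\{|p|<\delta\}$ as $-p$. By homotopy, so does $T(\cdot,z)-y$ for small $z$. This map therefore has a zero, which can only be $p=0$. ∎

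### 2.2 One dimensional targets

From now on $n=1$, except in Corollary 4. We treat two problems together.

**(P0)** The density $\bar\nu$ is prescribed, smooth and positive on $\bar Y$.

**(P1)** The measure $\nu$ minimizes (1). Here $V\in C^\infty(\bar Y)$, and $f\in C[0,\infty)\cap C^\infty(0,\infty)$ satisfies $f''>0$, $f'(0^+)=-\infty$ and $f'(\infty)=\infty$.

Put $h(y,z)=\bar\nu(y)$ in (P0) and $h(y,z)=(f')^{-1}(-z-V(y))$ in (P1). In both cases the solution is unique. With a suitable additive constant in $v$, it is characterized by

$$(T_v)_\#\mu=h(y,v(y))\,dy. \tag{2}$$

For necessity in (P1) see [3] and [11, Section 3.1]; sufficiency follows from convexity. In (P1), $\bar\nu$ and $v$ therefore have the same local regularity.

If $v\in C^2(Y)$ and $T_v$ takes values in $Y$, the area formula shows that $(T_v)_\#\mu$ has density

$$\int_{\partial^cv(y)}F_{yy}\,d\mu_y,\qquad d\mu_y:=\frac{\bar\mu}{|D_xc_y|}\,d\mathcal H^{m-1}. \tag{3}$$

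This is the non-local operator of [10, Theorem 1].

### 2.3 Orders of differentiability and the billiard

For a function of one variable, $\operatorname{ord}(s)$ denotes the supremum of the integers $k$ such that the function is $C^k$ near $s$. We use five elementary facts.

**(E1)** If $\phi(\xi,\tau)$ is $C^k$ and even in $\tau$, then $\phi(\xi,|z|)$ is $C^k$ in $(\xi,z)$, $z\in\mathbb R^d$. If $\phi$ is smooth, it is a smooth function of $(\xi,\tau^2)$ [15].

**(E2)** If $U\in C^k$, $k\ge2$, and $U(0)=U'(0)=0<U''(0)$, then $\operatorname{sgn}(t)\sqrt{U(t)}$ is $C^{k-1}$ near $0$.

**(E3)** Let $U$ and $\Gamma$ be $C^k$ or $C^{k,1/2}$ in $(\xi,a)$, with $k\ge1$. Suppose that $U$ has bounded support in $a$, and that $D_a\Gamma\ne0$ at the zeros of $\Gamma$ in this support. Then $\int_{\{\Gamma>0\}}U\,da$ has the same regularity in $\xi$.

**(E4)** A function of constant sign with $|U(t)|\asymp|t|^j$, $j$ odd, is not $C^j$ near $0$.

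**(E5)** Say that a family of functions of $t$, indexed by $\bar s$ near $s_*$, *has an expansion of order $j$* if it equals a polynomial with bounded coefficients plus $o(|t|^j)$, uniformly in $\bar s$. Then $U$ is $C^j$ near $s_*$ if and only if $U(\bar s+t)$ has such an expansion. (This converse of Taylor's theorem follows by comparing the polynomials at two base points on the interval between them.) Also, if $U\in C^j$ and $U_1\in C^{j-1}$, then $(U(\bar s+t)-U(\bar s))\,U_1(\bar s+t)$ has an expansion of order $j$.

Let $D\subset\mathbb R^2$ be a bounded, strictly convex domain, symmetric about the diagonal, with projection $J$. Each $s\in J$ has two *partners* $r_-(s)<r_+(s)$, defined by $(s,r_\pm)\in\partial D$. An endpoint of $J$ has one partner, counted twice. The *billiard* $\mathcal B:\partial D\to\partial D$ sends $(s,r)$ to $(r,s')$, where $s$ and $s'$ are the partners of $r$. It is an orientation preserving homeomorphism, and we measure its rotation number clockwise.

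An endpoint $s_0$ of $J$ generates a *trajectory* $(s_j)$ by $(s_j,s_{j+1})=\mathcal B^j(s_0,s_1)$. If the rotation number is rational, the trajectory has finitely many accumulation points. If it is irrational and $\mathcal B$ is a $C^2$ diffeomorphism, then $\mathcal B$ is conjugate to a rotation by Denjoy's theorem [7], so $(s_j)_{j\ge1}$ is dense in $J$. In that case also $s_j\in J$ and $s_j\ne s_{j\pm1}$ for $j\ge1$. Otherwise the sequence, which satisfies $s_{-j}=s_j$, would have a second reflection symmetry and would be periodic.

**Lemma 2.** *Let $d>0$ and $n_1,n_2,\ldots\in\mathbb N\cup\{\infty\}$, with $n_1,n_2$ not both infinite. Suppose that for each $j\ge2$ the least of $n_{j-1}$, $n_j-d$, $n_{j+1}$ occurs at least twice. Then $n_j=n_1+(j-1)d<\infty$ for all $j$.*

*Proof.* If $n_j-d<n_{j-1}$, then $n_{j+1}=n_j-d$, and by induction the sequence decreases to $-\infty$. So $n_j\ge n_{j-1}+d$ for all $j\ge2$, and $n_1<\infty$. If $n_{j-1}<\infty$, then $n_{j+1}>n_{j-1}$, which forces $n_j-d=n_{j-1}$. ∎

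Throughout the rest of the paper, $\gamma=(m-1)/2$, and $G_+^0$ means the indicator of $\{G>0\}$.

## 3 An explicit example

Let $\mu$ be uniform on $X=B^{m-1}\times(-1,1)$, where $B^{m-1}$ is the unit ball and $m\ge3$. Let $e_\pm\in\mathbb R^{m-1}$ be unit vectors at an angle $\theta\in(0,\pi)$. The target consists of the two segments $\{(ye_\pm,\pm1):|y|<1\}$, and the cost is half the squared distance.

**Theorem 3.** *Let $\nu$ be uniform on the two segments, or let it solve (P1) there with $V=0$.*

1. *If $m$ is odd and $\theta/\pi$ is irrational, the optimal map is smooth on no open subset of $X$. In (P1), the density $\bar\nu$ is smooth on no interval.*
2. *In all other cases, the map is smooth outside the union of a Lipschitz graph and finitely many hyperplanes.*

*Proof.* **The equation.** By uniqueness, $v$ inherits the symmetries of the data, so it is the same even function of $y$ on both segments. Put

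$$\varphi(s)=\max_{|y|\le1}\{sy-y^2/2+v(y)\}.$$

This function is even, convex and 1-Lipschitz. For $x=(x',x_m)$ write $s=x'\cdot e_+$ and $r=x'\cdot e_-$. Then $T(x)=(\varphi'(s)e_+,1)$ above the graph $2x_m=\varphi(r)-\varphi(s)$, and $T(x)=(\varphi'(r)e_-,-1)$ below it. The graph lies in $\{|x_m|\le1/2\}$.

The density of $(s,r)$ is proportional to $g_+^{\gamma-1}$, where $g=\sin^2\theta-s^2-r^2+2sr\cos\theta$. Thus the monotone map $\varphi'$ sends the density

$$\mathfrak m(s)=C\int g(s,r)_+^{\gamma-1}\,\big(2+\varphi(s)-\varphi(r)\big)\,dr\ \asymp\ (1-s^2)^{m/2-1}$$

to $\bar\nu$. Hence $\varphi\in C^2[-1,1]$ and

$$H(s,\varphi,\varphi')\,\varphi''=\mathfrak m(s). \tag{4}$$

Here $H=\bar\nu(\varphi')$ is a smooth positive function of its three arguments, because $v(\varphi')=\varphi-s\varphi'+\varphi'^2/2$. The ellipse $\{g>0\}$ has boundary $(\cos\alpha,\cos(\alpha+\theta))$. Its billiard is the rotation by $\theta$, and the trajectory from $s_0=1$ is $s_j=\cos j\theta$.

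**Odd $m$.** Now $\gamma$ is an integer and $g=(r_+-r)(r-r_-)$. Let $\varphi^{(-i)}$ be an $i$-fold primitive of $\varphi$. Integration by parts gives

$$\int_{r_-}^{r_+}g^{\gamma-1}\varphi\,dr=\sum_\pm\sum_{i=\gamma}^{2\gamma-1}b_{\pm,i}(s)\,\varphi^{(-i)}(r_\pm(s)),$$

where the $b_{\pm,i}$ are smooth on $(-1,1)$ and $b_{\pm,\gamma}\ne0$.

Suppose that neither partner of $s$ is an endpoint, so that $r_\pm$ are local diffeomorphisms. The two inner sums then have orders $\operatorname{ord}(r_\pm)+\gamma$, where ord refers to $\varphi$. The remaining terms of (4) together have order $\operatorname{ord}(s)-2$. The least of these three numbers must therefore occur twice.

If $\theta/\pi$ is rational, the set $Z=\{\pm\cos j\theta\}$ is finite and its complement is stable under taking partners. There $\operatorname{ord}(s)>\min_\pm\operatorname{ord}(r_\pm)$ whenever the right side is finite. Hence $\varphi$ is smooth outside $Z$.

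Let $\theta/\pi$ be irrational and suppose $\operatorname{ord}(s_1)=\operatorname{ord}(s_2)=\infty$. Subtracting from $\varphi$ its tangent line at $1$ leaves a function $e\asymp(1-r)^{m/2+1}$. Near $s_1$ write

$$\int_{r_-}^{r_+}g^{\gamma-1}e\,dr=\int_{r_-}^{1}g^{\gamma-1}e\,dr-\int_{r_+}^{1}g^{\gamma-1}e\,dr.$$

The left side has infinite order at $s_1$ by (4). So does the first term on the right, because $r_-(s_1)=s_2$. But $1-r_+(s)\asymp(s-s_1)^2$, so the last integral has constant sign and size $|s-s_1|^{2m+1}$. This contradicts (E4).

By Lemma 2, $\varphi$ has finite order at every $s_j$, $j\ge1$. These points are dense, so $T$ is nowhere smooth. Since $\varphi''>0$ on $(-1,1)$, the Legendre transform shows that $v$ is nowhere smooth as well.

**Even $m$.** Put $\varphi_0(\alpha)=\varphi(\cos\alpha)$ and $\varphi_1(\alpha)=\varphi'(\cos\alpha)$, and regard $e_\pm$ as points of the sphere $S^m$. A coordinate on $S^{m-1}$ has density proportional to $(1-t^2)^{\gamma-1}$. Therefore

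$$\mathfrak m(\cos\alpha)=C\,|\sin\alpha|^{m-2}\int_{S^m\cap e_+^\perp}\Big[2+\varphi_0(\alpha)-\varphi\big((e_+\cos\alpha+\omega\sin\alpha)\cdot e_-\big)\Big]d\omega.$$

Suppose $\varphi_0,\varphi_1\in C^k(\mathbb R)$. Then $z\mapsto\varphi(z\cdot e_-)$ is $C^k$ on $S^m$ by (E1). As $m$ is even, $\mathfrak m(\cos\alpha)$ is $C^k$. The equations $\varphi_0'=-\varphi_1\sin\alpha$ and $\varphi_1'=-\mathfrak m\sin\alpha/H$ now give $\varphi_0,\varphi_1\in C^{k+1}$. Hence $\varphi$ is smooth. ∎

**Corollary 4.** *Let $n\ge1$ and $m\ge n+2$. There are a convex body in $\mathbb R^m$ and a union of two $n$-dimensional rectangles such that the Brenier map between their uniform measures is smooth on no open set.*

*Proof.* Take a nowhere smooth three dimensional example from Theorem 3. Form its product with the identity of $(0,1)^{n-1}$ and the zero map on $(0,1)^{m-n-2}$. The product is again the gradient of a convex function. ∎

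## 4 Problems near the boundary of the nested class

We now show that the same behaviour appears for connected targets and general costs as soon as nestedness fails.

### 4.1 Critical data

Fix $m\ge3$, $Y=(0,\bar y)$ and, in (P1), the function $f$. We assume the following.

**(H1)** $X=\{\rho>0\}$ with $D\rho\ne0$ on $\partial X$. The functions $\rho$, $c$ and $\bar\mu>0$ are smooth for $x$ in a neighbourhood of $\bar X$ and $y\in\bar Y$.

**(H2)** For each $y\in\bar Y$, the restriction of $c_y(\cdot,y)$ to $\partial X$ has exactly two critical points, both non-degenerate.

For the quadratic cost to a curve, (H2) holds whenever $X$ is uniformly convex. The *data* $\mathcal D$ consist of $\rho,c,\bar\mu$ and either $\bar\nu$ or $V$, with the $C^\infty$ topology. Our assumptions on them are open.

For $0<t<1$ define $\kappa(y,t)$ by $\mu(X_\ge(y,\kappa(y,t)))=t$. These level sets are transversal to $\partial X$ by (H2), so $\kappa$ is smooth and decreasing in $t$. Extend it continuously, as a constant in $t$, to $t\le0$ and to $t\ge1$.

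**Lemma 5.** *For $E\in C(\bar Y)$, the problem*

$$M'=h(y,v),\qquad v'=\kappa(y,M+E),\qquad M(0)=0,\quad M(\bar y)=1 \tag{5}$$

*has a unique solution, normalized by $v(0)=0$ in (P0). It depends continuously, in $C^1(\bar Y)$, on $E$ and on the data. Two solutions with the same data satisfy $\|M-\tilde M\|_\infty\le\|E-\tilde E\|_\infty$.*

*Proof.* Only (P1) needs an argument. Given $M$, integrate the second equation and choose the constant so that $\int h(y,v)\,dy=1$. Integrating the first equation then defines a compact continuous map, and Schauder's theorem gives a solution.

Suppose $\max(M-\tilde M)>\|E-\tilde E\|_\infty$, and let $y_1$ be the last maximum point. Then $v(y_1)=\tilde v(y_1)$, and $v'\le\tilde v'$ near $y_1$. So $M'\ge\tilde M'$ just to the right of $y_1$, a contradiction. This proves the estimate and uniqueness. Continuity follows by compactness. ∎

Let $(M_0,v_0)$ be the solution for $E=0$. This is the candidate given by the mass splitting construction of [5, 11]. It is smooth in $Y$ and depends continuously on the data in $C^\infty_{loc}(Y)$. Put

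$$F^0=c-v_0,\qquad \Sigma=\{(x,y)\in\bar X\times Y:F^0_y=0\}.$$

Differentiating $\mu(X_\ge(y,v'))=M+E$ gives, for any solution of (5) with $E\in C^1$ and $0<M+E<1$ in $Y$,

$$\int_{X_=(y,v'(y))}F_{yy}\,d\mu_y=h(y,v)+E'. \tag{6}$$

The level sets shrink to points at both ends of $Y$, so $v_0''\to-\infty$ there. Hence $F^0_{yy}\ge1$ outside a compact interval $Y'\subset Y$, which can be taken the same for all nearby data.

For $x\in X$ we have $F_y(x,0)<0<F_y(x,\bar y)$ whenever $E$ vanishes at the ends of $Y$. Call $x$ *simple* if $F_{yy}(x,\cdot)>0$ at every zero of $F_y(x,\cdot)$. There is then exactly one zero, and it is the minimum point of $F(x,\cdot)$. If all $x\in X$ are simple for $F^0$, then $v_0$ solves (2), the model is nested, and $T$ is smooth in $X$. The following definition describes a non-degenerate first failure of this condition.

**Definition 6.** The data are *critical* if:

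1. $F^0_{yy}\ge0$ on $\Sigma$, with equality at a single point $(x_*,y_*)$, which lies on $\partial\Sigma$;
2. at that point, $F^0_{yy}|_\Sigma$ has positive inward derivative, and its Hessian along $\partial\Sigma$ is positive definite;
3. at that point, $D_xc_y$, $D_xc_{yy}$ and $D_xc_{yyy}$ are linearly independent.

At the critical point, $\mathscr L=F^0_{yy}-\lambda_1\rho-\lambda_2F^0_y$ is stationary for some $\lambda_1>0$ and $\lambda_2\in\mathbb R$. In particular $F^0_{yyy}=\lambda_2F^0_{yy}=0$ there. The Hessian in condition 2 is

$$D_x^2\mathscr L[\zeta,\zeta]+2t\,D_xc_{yyy}\cdot\zeta+F^0_{yyyy}\,t^2,\qquad \zeta\perp D_xc_y,\ D_xc_{yy}.$$

Let $H_0$ be the minimum of $D_x^2\mathscr L[\zeta,\zeta]$ over such $\zeta$ with $D_xc_{yyy}\cdot\zeta=1$. Positive definiteness gives $F^0_{yyyy}>0$ and $H_0F^0_{yyyy}>1$. We define $\theta\in(0,\pi)$ by

$$\tan^2(\theta/2)=3\,(H_0F^0_{yyyy}-1). \tag{7}$$

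**Theorem 7.** *Let $m\ge3$, and let $\mathcal D_0$ be critical data for (P0) or (P1) satisfying (H1)–(H2). For all $\mathcal D$ in a neighbourhood of $\mathcal D_0$, the following holds. If $\min_\Sigma F^0_{yy}\ge0$, the model is nested, and $v$ and $T$ are smooth in $Y$ and $X$. Otherwise:*

1. *The equality $\partial^cv(y)=X_=(y,v'(y))$ fails exactly on a non-empty open interval $J\Subset Y$. The potential is $C^{3,1/2}_{loc}$ in $Y$. It is smooth outside $\bar J$, and is not smooth at either end of $J$. For each $k$ it is $C^k$ outside a finite set.*
2. *The pairs $y\ne y'$ which are both optimal for some $x\in X$ are the off-diagonal points of a uniformly convex $C^2$ domain $D$ with projection $J$. Its billiard is a $C^2$ diffeomorphism. The rotation number depends continuously on $\mathcal D$, and tends to $\theta/2\pi$ as $\mathcal D\to\mathcal D_0$.*
3. *Let $m$ be odd. If the rotation number is rational, $v$ is smooth outside a countable closed set. If it is irrational, the order of $v$ along the trajectory $y_1,y_2,\ldots$ of either endpoint $y_0$ is finite, and increases by exactly $(m+3)/2$ at each step. In that case $v$ is smooth on no subinterval of $J$, and $T$ is nowhere smooth on an open set of mass $\nu(J)>0$.*
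4. *Let $m$ be even. Then $v|_{\bar J}\in C^\infty(\bar J)$, and the derivative of $v$ of order $m/2+2$ jumps at both ends of $J$.*

The first assertion follows from Definition 6. For nearby data, the minimum of $F^0_{yy}$ on $\Sigma$ is still attained at a single point, which lies on $\partial\Sigma$, is non-degenerate and depends continuously on $\mathcal D$. We still call it $(x_*,y_*)$. If the minimum is non-negative, every $x\in X$ is simple.

From now on we write

$$\min_\Sigma F^0_{yy}=-2\beta\epsilon^2,\qquad \beta=F^0_{yyyy}(x_*,y_*)/24,\qquad\epsilon>0.$$

In Sections 4.2 and 4.3, limits are taken as $\mathcal D\to\mathcal D_0$, and constants are uniform.

### 4.2 Construction of the non-nested solution

**Step 1: rescaling.** Introduce the coordinates

$$y=y_*+\epsilon s,\qquad a_j=\frac{\partial_y^jF^0(x,y_*)}{j!\,\beta\,\epsilon^{4-j}}\quad(j=1,2,3).$$

Complete them by $a''\in\mathbb R^{m-3}$, a fixed linear function of $(x-x_*)/\epsilon$, and write $a'=(a_3,a'')$. Replace $\rho$ by $\lambda_1\rho/(2\beta\epsilon^2)$.

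Stationarity of $\mathscr L$ gives $F^0_{yyy}(x_*,y_*)=O(\epsilon^2)$. Choosing $a''$ so as to complete squares, we obtain from Taylor's formula the following limits in $C^\infty_{loc}$:

$$\hat c(a,s):=\frac{F^0(x,y)-F^0(x,y_*)}{\beta\epsilon^4}\to s^4+a_3s^3+a_2s^2+a_1s,\qquad \rho\to1+a_2-qa_3^2-|a''|^2.$$

Here $q=\frac38H_0F^0_{yyyy}$, so $8q-3=\tan^2(\theta/2)$. In these coordinates the density of $\mu$ is $\epsilon^{m+3}$ times a function which converges smoothly to a positive constant.

Put

$$g_0(s,r)=1-\tfrac12(s-r)^2-\tfrac12\tan^2(\theta/2)\,(s+r)^2,\qquad R=\frac1{\sqrt2\,\sin(\theta/2)}.$$

The ellipse $\{g_0\ge0\}$ has boundary $(R\cos\alpha,R\cos(\alpha+\theta))$. It meets the diagonal where $|s|\le R\cos(\theta/2)$. Fix $J'=[-R',R']$ with

$$R\max\{\cos(\theta/2),|\cos\theta|\}<R'<R.$$

**Step 2: trial potentials.** Let $\mathcal K$ be the set of functions $\mathcal E$ supported in $[-R-1,R+1]$ with

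$$\|\mathcal E\|_{C^{2,1/2}(\mathbb R)}+\|\mathcal E\|_{C^{4,1/2}(J')}\le\epsilon.$$

It is convex, and compact in $C^0$. Solve (5) with $E(y)=\epsilon^3\mathcal E(s)$.

Lemma 5 gives $|M-M_0|\le\epsilon^4$, hence $|v'-v_0'|\le C\epsilon^4$ on $Y'$. In (P1), the mean value theorem gives a point of $Y'$ where $M'-M_0'=O(\epsilon^4)$. So $v-v_0=O(\epsilon^4)$ there, and therefore on all of $Y'$. In both problems $|v''-v_0''|\le C\epsilon^3$ on $Y'$.

Define

$$w(s)=\frac{(v-v_0)(y)-(v-v_0)(y_*)}{\beta\epsilon^4}.$$

Then $\beta w'=\epsilon^{-3}[\kappa(y,M+E)-\kappa(y,M_0)]$. Differentiating (5) repeatedly, we find for each fixed $L$ that

$$\|w\|_{C^{3,1/2}([-L,L])}+\|w\|_{C^{5,1/2}(J')}\le C_L\,\epsilon. \tag{8}$$

In the new variables we write $F=\hat c-w$.

**Step 3: localization.** Definition 6 and transversality give, on $\bar X\times Y'$,

$$F^0_{yy}\ge-2\beta\epsilon^2+C^{-1}\big(|x-x_*|^2+|y-y_*|^2\big)-C|F^0_y|.$$

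Suppose $F_y(x,y)=0\ge F_{yy}(x,y)$. Then $y\in Y'$ by (6), if $Y'$ was chosen large enough. Step 2 and the last inequality give

$$|x-x_*|+|y-y_*|=O(\epsilon),\qquad F^0_{yy}(x,y)=O(\epsilon^2),\qquad F^0_y(x,y)=O(\epsilon^4).$$

Since $F^0_{yyy}=O(\epsilon)$ in this region, $|a|+|s|\le C_0$.

Fix $L>C_0+R+1$ so large that $sF_s(a,s)>0$ for $|a|\le C_0$ and $s=\pm L$. A non-simple agent then has no critical point with $|s|\ge L$, because the one nearest to $[-L,L]$ would have $F_{yy}\le0$. Consequently the function

$$\hat E(y):=\mu\big(X_\ge(y,v'(y))\big)-\mu(\{T_v\le y\})$$

vanishes for $|s|\ge L$. By (3) and (6),

$$\hat E'(y)=\int_{\mathcal L(y)}F_{yy}\,d\mu_y,\qquad \mathcal L(y):=X_=(y,v'(y))\setminus\partial^cv(y). \tag{9}$$

The set $\mathcal L(y)$ consists of non-simple agents, so it lies in $\{|a|\le C_0\}$.

**Step 4: the shape of $\mathcal L$.** On the level set $\{F_s(\cdot,s)=0\}$ use $(a_2,a')$ as coordinates. There $X=\{a_2>\ell\}$, where $\ell$ is a smooth function of $(s,w'(s),a')$ close to $qa_3^2+|a''|^2-1$.

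Square brackets will denote divided differences in the strategy variable. On the level set put

$$\Phi=F[s,s,r]=\frac{F(a,r)-F(a,s)}{(r-s)^2}.$$

An agent belongs to $\mathcal L$ exactly when $\min_{|r|\le L}\Phi<0$. By (8), $\Phi$ converges uniformly on bounded sets to

$$\Phi_0=a_2+a_3s+2s^2-a_3^2/4+(r+s+a_3/2)^2.$$

So for agents of $X$ with $\min\Phi\le0$, the point $(s,a')$ lies in a small neighbourhood of the ellipsoid $\{\Gamma_0\ge0\}$, where

$$\Gamma_0(s,a')=g_0(s,-s-a_3/2)-|a''|^2.$$

On this neighbourhood the minimizing $r$ is close to $-s-a_3/2$, so $(s,r)$ is close to $\{g_0\ge0\}$.

Near the diagonal part of that ellipse, $s$ and $r$ are interior to $J'$, and

$$w[s,s,r]=\int_0^1(1-t)\,w''(s+t(r-s))\,dt.$$

Away from the diagonal, $w[s,s,r]$ is a smooth function of $s,r,w(s),w'(s),w(r)$. Hence, in the relevant region, $\Phi\to\Phi_0$ in $C^{2,1/2}$, and in $C^{3,1/2}$ for $s\in J'$.

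The equations $\Phi=\Phi_r=0$ therefore have a unique solution $a_2=P(s,a')$, $r=r(s,a')$, and $\partial r/\partial a_3\to-1/2$. The identity $DP=-D\Phi/\Phi_{a_2}$ shows that $P$ is as regular as $\Phi$. Thus

$$\mathcal L=\{\ell<a_2<P\}.$$

The function $\Gamma=P-\ell$ converges to $\Gamma_0$ in $C^2$, so it is uniformly concave. It is bounded in $C^{2,1/2}$, and in $C^{3,1/2}$ for $s\in J'$.

**Step 5: the fixed point.** Write $\hat E=\epsilon^3\hat{\mathcal E}(s)$. Then (9) becomes $\hat{\mathcal E}'=\epsilon^mN$, where

$$N(s)=\int_{\{\Gamma>0\}}\Psi\,da',\qquad \Psi=\int_\ell^P(\hat c_{ss}-w''(s))\,\omega\,da_2=:\Psi^1-w''\Psi^2. \tag{10}$$

Here $\omega$ is a positive, uniformly smooth function of $(s,w'(s),a_2,a')$. Write correspondingly $N=N^1-w''N^2$.

Since $\Psi^i$ vanishes where $\Gamma=0$, we have $(N^i)'=\int_{\{\Gamma>0\}}\partial_s\Psi^i\,da'$. The integrand is Lipschitz. By uniform concavity, $\{a':|\Gamma(s,a')|\le\delta\}$ has measure $O(\delta^{1/2})$. So $N$ is bounded in $C^{1,1/2}$. For $s\in J'$ we have $D_{a'}\Gamma\ne0$ on $\{\Gamma=0\}$, so $N$ is bounded in $C^{3,1/2}(J')$ by (E3).

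Moreover $N$ vanishes outside the interval $J=\{s:\max\Gamma(s,\cdot)>0\}$, whose ends tend to $\pm R$. As $C\epsilon^m\le\epsilon$, we conclude that $\hat{\mathcal E}\in\mathcal K$.

The map $\mathcal E\mapsto\hat{\mathcal E}$ is continuous, since uniform convergence of $v$ implies almost everywhere convergence of $T_v$. By Schauder's theorem it has a fixed point. There $\mu(\{T_v\le y\})=M(y)$, which is (2). So $v$ is the true potential.

We fix this solution from now on. It is smooth outside $\bar J$, where $E=0$, and $\mathcal L\ne\emptyset$ exactly on $J$.

### 4.3 The set of ties

Write $\xi(s)=(s,w(s),w'(s))$. For $(s,r)$ near $\{g_0\ge0\}$, the equations

$$F[s,s]=F[s,s,r]=F[s,s,r,r]=0$$

define a graph $\Lambda(s,r)$ over $a''$, because the limiting system is triangular in $(a_1,a_2,a_3)$. This graph is the part of $\{a_2=P\}$ on which $r(s,a')=r$. For $s\ne r$, its points in $X$ are the agents for whom both $s$ and $r$ are optimal.

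Put $g(s,r)=\max_{\Lambda(s,r)}\rho$. The maximum is non-degenerate in $a''$, and $g$ is symmetric. Off the diagonal, $\Lambda$ depends smoothly on $\xi(s)$ and $\xi(r)$, so

$$g(s,r)=G(\xi(s),\xi(r))\qquad\text{with }G\text{ smooth}.$$

Near the diagonal, $w[s,s,r,r]$ is an average of $w'''$. Hence (8) gives $g\to g_0$ in $C^2$. So $D=\{g>0\}$ is uniformly convex, and its projection is $J$.

The two partners $r,\tilde r$ of $s$ are related by $g(s,\cdot)[r,\tilde r]=0$. The left side has negative derivative in $\tilde r$, and it is $C^2$ where $r\ne\tilde r$. If $r=\tilde r$, then $s$ is an endpoint of $J$ and $r$ is close to $\pm R\cos\theta$. So $r$ is interior to $J'$, and $g_r$ is $C^2$ near $(s,r)$. Thus the divided difference is $C^2$ there too. The exchange of partners is therefore a $C^2$ involution of $\partial D$. Composing it with $(s,r)\mapsto(r,s)$ shows that $\mathcal B$ is a $C^2$ diffeomorphism.

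As $\mathcal D\to\mathcal D_0$, $\mathcal B$ converges uniformly to the rotation by $\theta$ of the limiting ellipse. By (8) and uniqueness of the solution, $g$ depends continuously on $\mathcal D$ in $C^2$. Since the rotation number is continuous under uniform convergence, part 2 follows.

### 4.4 Decomposing the non-local term

The data are now fixed, and ord refers to $w$. Thus $\operatorname{ord}\ge3$ everywhere, and $\operatorname{ord}\ge5$ in the interior of $J'$. Equations (6) and (9) read

$$A(\xi(s))-B(\xi(s))\,w''(s)=N(s), \tag{11}$$

with $A$ and $B$ smooth. We have $B>N^2$, because $B-N^2$ is a positive multiple of $\mu_y(\partial^cv(y))$.

Let $s_0$ be an endpoint of $J$. To fix notation we always take the right one. Near $s_0$ we have $\max\Gamma(s,\cdot)\asymp s_0-s$. Also $F_{ss}$ is close to $2R^2(1-\cos\theta)^2>0$ on $\mathcal L$. So $N\asymp(s_0-s)_+^{m/2}$.

Let $w_{\rm out}$ be the smooth solution of $A-Bw_{\rm out}''=0$ near $s_0$ which equals $w$ for $s\ge s_0$. Gronwall's inequality gives

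$$w_{\rm out}-w\asymp(s_0-s)_+^{m/2+2}. \tag{12}$$

In particular, $w$ is not smooth at $s_0$.

Now fix $s_*\in J$. Take a partition of unity $\psi(a')$ subordinate to small balls centred at points $a'_*$ of the compact set $\{\Gamma(s_*,\cdot)\ge0\}$. Near $s_*$, this splits $N$ into finitely many *pieces* $\int_{\{\Gamma>0\}}\psi\Psi\,da'$. The partition is always taken fine enough for the finite order of regularity under discussion. A piece *belongs to* $r_*=r(s_*,a'_*)$, and is *diagonal* if $r_*=s_*$. Each partner of $s_*$ corresponds to a single centre, near which we take $\psi=1$.

For a non-diagonal piece, $P$ is determined by

$$\hat c_s(a,s)=z_1,\qquad \hat c(a,s)-z_0=\min_{r\text{ near }r_*}\{\hat c(a,r)-w(r)\}, \tag{13}$$

where $\xi=(s,z_0,z_1)$ equals $\xi(s)$. We regard $\xi$ and $p=w''(s)$ as free variables, and the restriction of $w$ to a short interval about $r_*$ as a separate argument. The piece then takes the form

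$$I[w](\xi,p)=I^1(\xi)-p\,I^2(\xi).$$

The next lemma shows that only singularities at the partners are felt.

**Lemma 8.** *Consider a non-diagonal piece belonging to $r_*$.*

1. *If $w$ is $C^k$ near $r_*$, then $I[w]$ is $C^k$.*
2. *If $r_*$ is not a partner of $s_*$, then $I[w]$ is smooth.*
3. *Let $r_*$ be a partner. Let $\tilde w$ be smooth, with the same 2-jet as $w$ at a point sufficiently close to $r_*$. Put $e=w-\tilde w$, $w_\lambda=\tilde w+\lambda e$ and $G_\lambda=G(\xi,(r,w_\lambda(r),w_\lambda'(r)))$. Then*

$$I[w]=I[\tilde w]+\int_0^1\!\!\int e(r)\,(G_\lambda)_+^{\gamma-1}K_\lambda\,dr\,d\lambda. \tag{14}$$

*Here $K_\lambda$ is a smooth function of $\xi$, $p$ and the 2-jet of $w_\lambda$ at $r$. It is affine in $p$, and positive at the centre of the piece. The integrand has compact support in $r$.*

*Proof.* The minimum in (13) is non-degenerate, so it is $C^k$ in $a$ when $w$ is $C^k$. Since $s_*\in J$, we have $D_{a'}\Gamma\ne0$ on $\{\Gamma=0\}$. Part 1 follows from (E3).

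For any $r_*\neq s_*$, take $\tilde w$ and $w_\lambda$ as in part 3. Differentiating (13) along the level set gives

$$\partial_\lambda P=\frac{e(r)}{\partial_{a_2}(\hat c(a,r)-\hat c(a,s))},$$

and the denominator is positive. Moreover

$$\partial_\lambda I[w_\lambda]=\int_{\{P>\ell\}}\psi\,\big[(\hat c_{ss}-p)\,\omega\big]_{a_2=P}\ \partial_\lambda P\,da'.$$

Replace the variable $a_3$ by $r$. The point of $\Lambda$ above $a''$ is a smooth function of $\xi$, $a''$ and the 1-jet of $w_\lambda$ at $r$. The Jacobian is therefore a smooth non-vanishing function of $\xi$, $a''$ and the 2-jet. We obtain

$$\partial_\lambda I[w_\lambda]=\int e(r)\int_{\{a'':\ \rho|_\Lambda>0\}}\psi\,(\hat c_{ss}-p)\,\mathcal J\,da''\,dr,$$

with $\mathcal J$ smooth and positive. When $m=3$ there is no integration in $a''$.

If $r_*$ is not a partner, then $G>0$ and $0$ is a regular value of $\rho|_\Lambda$. The inner integral is then a smooth function of $\xi$, $p$ and the 2-jet. Integration in $r$ and $\lambda$ proves part 2.

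If $r_*$ is a partner, the Morse lemma with parameters gives $\rho|_\Lambda=G_\lambda-|\zeta|^2$, $\zeta\in\mathbb R^{m-3}$. By (E1), the inner integral is $(G_\lambda)_+^{(m-3)/2}$ times a smooth function. This function is positive at the centre, because there $F_{ss}=2\Phi|_{r=s}>\min\Phi=0$. ∎

Let $N_\pm=I^1_\pm-w''I^2_\pm$ be the pieces belonging to the partners of $s_*$. If a partner equals $s_*$, we count its piece as diagonal and set the corresponding $I^i_\pm$ to zero.

**Lemma 9.** *Let $w$ be $C^l$ near $s_*\in J$, where $l\ge3$, and $l\ge5$ if $s_*$ is interior to $J'$. Then near $s_*$*

$$b\,w'''+N_+'+N_-'\in C^{l-2}\qquad\text{for some }b\in C^{l-2}\text{ with }b>I_+^2+I_-^2. \tag{15}$$

*In particular, if the functions $I^i_\pm(\xi(s))$ are $C^{l-1}$, then $w$ is $C^{l+1}$ near $s_*$.*

*Proof.* We claim that the derivative of every other piece is $-b_0w'''$ plus a $C^{l-2}$ function, where $b_0=\int_{\{\Gamma>0\}}\psi\Psi^2\,da'$ is $C^{l-2}$. Differentiating (11) and using $B>N^2$ then proves the lemma. For non-diagonal pieces the claim follows from Lemma 8(2).

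A diagonal piece occurs only if $s_*$ is interior to $J'$. On its support, $\Phi$ and $P$ are $C^{l-2}$. Its derivative is $\int_{\{\Gamma>0\}}\psi\,\partial_s\Psi\,da'$. Up to $C^{l-2}$ terms,

$$\partial_s\Psi=-w'''\Psi^2+\Theta\,P_s\,\omega|_{a_2=P},\qquad \Theta:=F_{ss}|_{a_2=P}\in C^{l-2}.$$

By (E3), it suffices to prove that $\Theta P_s\in C^{l-2}$.

The function $(r-s)\,w[s,s,r]=w[s,r]-w'(s)$ is $C^{l-1}$. By Leibniz' rule, $\Phi$ is $C^{l-1}$ off the diagonal, with $|D^{l-1}\Phi|\le C/|r-s|$. Now differentiate $\Phi_r=0$ and $P_s=-\Phi_s/\Phi_{a_2}$, each $l-2$ times. The highest derivatives enter linearly. So off the hypersurface $Z=\{r(s,a')=s\}$ we have

$$|D^{l-2}P_s|\le C/|r(s,a')-s|.$$

On the other hand, $\Theta=2\Phi|_{r=s}=O(|r(s,a')-s|^2)$, because $\Phi$ has a double zero at $r(s,a')$. In $D^{l-2}(\Theta P_s)$, the term $\Theta\,D^{l-2}P_s$ thus tends to zero at $Z$, and all other terms are continuous. Since $\Theta P_s\in C^{l-3}$, it is $C^{l-2}$. ∎

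By Lemmas 8(1) and 9, a point of $J$ of finite order has a partner of strictly smaller order. So a point of order less than $k$ is joined to an endpoint of $J$ by fewer than $k$ steps. This completes part 1 of Theorem 7. It also shows that $w$ is smooth outside the closure of the two trajectories, which proves the rational case of part 3.

### 4.5 Odd dimensions

Now $\gamma$ is an integer. Suppose that both partners $r_\pm$ of $s_*\in J$ lie in $J\setminus\{s_*\}$. We claim that

$$\text{the least of }\ \operatorname{ord}(s_*)-2,\ \ \operatorname{ord}(r_-)+\gamma,\ \ \operatorname{ord}(r_+)+\gamma\ \text{ occurs at least twice.} \tag{16}$$

Let $\sigma$ be either of the partner maps $r_\pm(\cdot)$. It is a local diffeomorphism, since $\sigma(s_*)$ is not an endpoint. Suppose that $w$ is $C^k$ near $\sigma(s_*)$, with $k\ge3$.

For a base point $\bar s$ near $s_*$, put $\bar r=\sigma(\bar s)$ and $\sigma'=\sigma'(\bar s)$. Apply (14) with $\tilde w$ the Taylor polynomial of $w$ at $\bar r$ of degree $k$. Then $e=o(|r-\bar r|^k)$, uniformly in $\bar s$.

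The function $G_\lambda$ has a simple zero $\sigma_\lambda$ in $r$, which is one limit of integration in (14). Replace this limit by the fixed number $\bar r$, and $(G_\lambda)_+^{\gamma-1}$ by $G_\lambda^{\gamma-1}$. The right side of (14) becomes a function $S^1(\xi)-pS^2(\xi)$. It is smooth, uniformly in $\bar s$, and $S^2=I^2$ at $\xi(\bar s)$. Up to sign, the error made is

$$\int_0^1\!\!\int_{\bar r}^{\sigma_\lambda}e\,G_\lambda^{\gamma-1}K_\lambda\,dr\,d\lambda. \tag{17}$$

Take $\xi=\xi(\bar s+t)$ and $p=w''(\bar s+t)$. Since $w\in C^3$, on the range of integration we have

$$\sigma_\lambda=\bar r+\sigma't+O(t^2),\qquad G_\lambda=g_r(\bar s,\bar r)\,(r-\bar r-\sigma't)+O(t^2),\qquad K_\lambda=\bar K+O(t),$$

with $\bar K>0$. So (17) is a non-zero multiple of

$$\int_{\bar r}^{\bar r+\sigma't}e(r)\,(r-\bar r-\sigma't)^{\gamma-1}\,dr,$$

plus $o(|t|^{k+\gamma+1})$. If $W$ is a $\gamma$-fold primitive of $w$, the last integral is a non-zero multiple of $W(\bar r+\sigma't)$, plus a polynomial in $t$.

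Let $w$ be $C^l$ near $s_*$, as in Lemma 9, and $C^{k_\pm}$ near $r_\pm$. By (15) and (E5), the function $b(\bar s)w''+N_++N_-$, evaluated at $\bar s+t$, has an expansion of order $l-1$. By (E5) again, so does $S^1-(S^2-S^2(\xi(\bar s)))\,w''$. Combining these facts, we find that

$$\beta_0\,w''(\bar s+t)+\sum_\pm\beta_\pm\,W\big(r_\pm(\bar s)+r_\pm'(\bar s)\,t\big) \tag{18}$$

has an expansion of order $\min\{l-1,\ k_-+\gamma+1,\ k_++\gamma+1\}$. The coefficients $\beta_0=(b-I^2_+-I^2_-)(\bar s)$ and $\beta_\pm$ are bounded, and bounded away from zero.

Suppose that the minimum $j$ in (16) is finite. We may choose $l$ and $k_\pm$ so that (18) has an expansion of order $j+1$. If the minimum occurred only once, two of the three terms of (18) would have such an expansion. Then so would the third, which contradicts (E5). This proves (16).

Assume now that the rotation number is irrational, and let $(s_j)$ be the trajectory of $s_0$. Then (16) applies at every $s_j$ with $j\ge2$. To use Lemma 2, we must exclude $\operatorname{ord}(s_1)=\operatorname{ord}(s_2)=\infty$.

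In that case Lemmas 8(1) and 9, applied at $s_*=s_1$, show that the piece belonging to $s_0$ is $C^{2m+3}$. Apply (14) to this piece with $\tilde w=w_{\rm out}$, and move the limit of integration to $\bar r=s_0$. It follows that (17), evaluated at $s=s_1+t$, is $C^{2m+3}$ in $t$.

At $r=s_0$ we have $G_\lambda=g(s_1+t,s_0)\asymp-t^2$. Also $\partial_rG_\lambda<0$, so $s_0-\sigma_\lambda\asymp t^2$. By (12), the quantity (17) has constant sign and size

$$(t^2)^{m/2+2+\gamma}=|t|^{2m+3}.$$

This contradicts (E4).

Lemma 2, with $d=\gamma+2=(m+3)/2$, now gives the stated orders. The $s_j$ are dense, so $v$ is smooth on no subinterval of $J$.

Finally, the agents all of whose optimal strategies lie in $J$ form an open set of mass $\nu(J)$. Suppose that $T$ were smooth on an open subset of it. Differentiating $v'(T)=c_y(\cdot,T)$ gives $F_{yy}\,DT=-D_xc_y\ne0$. So $T$ would be a submersion, and the same identity would make $v'$ smooth on a subinterval of $J$. This proves part 3.

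### 4.6 Even dimensions

At an endpoint $s_0$, let $\operatorname{ord}^*(s_0)$ be the supremum of the $k$ for which $w''(s_0-\tau^2)$ is $C^{k-2}$ near $\tau=0$. It is at least $3$. Let $s_1$ be the partner of $s_0$.

**Claim A.** $\operatorname{ord}^*(s_0)\ge\operatorname{ord}(s_1)$.

Let $w$ be $C^k$ near $s_1$, with $k\ge3$. For $s$ near $s_0$, formula (13) describes the whole of $\mathcal L$. So $\Gamma$ and $\Psi^i/\Gamma$ are $C^k$ functions of $(\xi,a')$. Let $a_0'$ be the maximum point of $\Gamma$ at $\xi_0=\xi(s_0)$, and write $\xi(s_0-\tau^2)=\xi_0-\tau^2\eta(\tau)$. The function

$$\tau^{-2}\,\Gamma(\xi_0-\tau^2\eta,\ a_0'+\tau z)$$

is $C^{k-2}$ in $(\tau,\eta,z)$. At $\tau=0$, and for $\eta$ near $\xi'(s_0)$, it is a positive constant minus a positive definite form in $z$. Substituting $a'=a_0'+\tau z$ in (10) and using (E3), we get

$$N^i(s_0-\tau^2)=|\tau|^m\,\mathcal N^i(\tau,\eta(\tau)),\qquad \mathcal N^i\in C^{k-2}.$$

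This is where parity enters: $|\tau|^m=\tau^m$.

Suppose that $w''(s_0-\tau^2)\in C^j$ with $1\le j<k-2$. Then both

$$\eta=\int_0^1\xi'(s_0-t\tau^2)\,dt\qquad\text{and}\qquad \tau\eta'=2\big(\xi'(s_0-\tau^2)-\eta\big)$$

are $C^j$. So $\tau^m\mathcal N^i(\tau,\eta(\tau))$ is $C^{j+1}$. Hence so is $w''=(A-N^1)/(B-N^2)$, as a function of $\tau$. Induction on $j$ proves Claim A.

**Claim B.** *If $\operatorname{ord}(s_1)\ge k$ and $\operatorname{ord}^*(s_0)\ge k\ge3$, then for the piece at $s_1$ belonging to $s_0$, the functions $I^i(\xi(s))$ are $C^{k-1}$.*

Use (14) with $\tilde w=w_{\rm out}$. Since $\gamma\ge3/2$, we may differentiate once in $\xi$. Up to a smooth term, $D_\xi I^i$ is an average over $\lambda$ of integrals

$$\int_{r<s_0}(G_\lambda)_+^{\gamma-2}\,U\,dr.$$

With $r=s_0-\tau^2$, both $U$ and $\partial_rG_\lambda<0$ are $C^{k-2}$ in $(\xi,\tau)$ and even in $\tau$. Therefore

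$$G_\lambda=G(\xi,\xi_0)+\tilde\tau^2,\qquad \tilde\tau=\tau\Big(\int_0^1|\partial_rG_\lambda|(s_0-t\tau^2)\,dt\Big)^{1/2},$$

and $\tau\mapsto\tilde\tau$ is an odd $C^{k-2}$ change of variable.

For $\xi=\xi(s)$, (E2) gives $G(\xi,\xi_0)=g(s,s_0)=-\varsigma(s)^2$ with $\varsigma\in C^{k-2}$. After the substitution $\zeta^2=\tilde\tau^2-\varsigma^2$, the integral becomes

$$\int_0^\infty\zeta^{m-4}\,\phi\Big(\xi(s),\sqrt{\varsigma(s)^2+\zeta^2}\Big)\,d\zeta.$$

Here $\phi=2U/|\partial_rG_\lambda|$ is $C^{k-2}$, and is even and compactly supported in $\tilde\tau$. By (E1) the integral is $C^{k-2}$ in $s$. As $\xi'\in C^{k-2}$, Claim B follows.

Now let $k$ be the least value taken by ord on $J$ and by $\operatorname{ord}^*$ at the two ends. Suppose that $k$ is finite. Lemma 8(1), Claim B and Lemma 9 exclude $\operatorname{ord}(s)=k$ for every $s\in J$. Claim A then gives $\operatorname{ord}^*\ge k+1$ at both ends, a contradiction.

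So $w$ is smooth in $J$, and by (E1) it is smooth up to the ends of $J$. The jump in the derivative of order $m/2+2$ follows from (12). This completes the proof of Theorem 7. ∎

### 4.7 Nowhere smooth solutions with a connected target

**Corollary 10.** *Let $m\ge3$ be odd.*

1. *Let $\mathcal D_0$ be critical data satisfying (H1)–(H2). Every neighbourhood of $\mathcal D_0$ contains non-nested data with irrational rotation number. They can be obtained by replacing $\bar\nu$ in (P0), or $V$ in (P1), by a polynomial.*
2. *Let $\mu$ be uniform on the unit ball of $\mathbb R^m$, let $c(x,y)=\frac12|x-(y,y^2,y^3,0,\ldots,0)|^2$, and let $\bar y$ be small. There is a positive polynomial density $\bar\nu$ whose optimal map is nowhere smooth on a non-empty open set. For each $f$ as in (P1) and small $\bar y$, there is a polynomial $V$ for which the density of the minimizer of (1) is nowhere smooth on an interval.*

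*Proof.* We first observe that $v_0$ can be prescribed. Let $\tilde v'-v_0'$ be smooth and compactly supported in $Y$, and suppose that $\tilde M(y)=\mu(X_\ge(y,\tilde v'(y)))$ has positive derivative. Then $\tilde v$ solves (5) with $E=0$, for the data $\bar\nu=\tilde M'$ or $V=-\tilde v-f'(\tilde M')$. These are smooth on $\bar Y$, since near each end they differ from the old data by at most a constant.

For part 1, let $\chi$ be a cut-off equal to $1$ near $y_*$. Take

$$\tilde v=v_0+\chi(y)\big[\delta(y-y_*)^2-t(y-y_*)^4\big].$$

For $\delta=0$ and small $t$, the data are critical at the same point. The number $H_0$ is unchanged, while $F^0_{yyyy}$ increases by $24t$. By (7), the angle $\theta(t)$ is strictly increasing.

For $\delta>0$ we have $F^0_{yy}(x_*,y_*)=-2\delta$, so the model is not nested. By Theorem 7, its rotation number tends to $\theta(t)/2\pi$ as $\delta\to0$. Fix a small $t_1>0$, and then a small $\delta>0$. We obtain a path $t\in[0,t_1]$ of non-nested data whose ends have different rotation numbers. This property persists when we approximate the path by a continuous path of polynomials, normalized to unit mass in (P0). The intermediate value theorem gives uncountably many irrational rotation numbers.

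For part 2, it remains to find critical data. Conditions (H1), (H2) and Definition 6(3) clearly hold. Start with $\bar\nu$ uniform, or with $V=0$. As $\bar y\to0$ we have $\min h(y,v_0)\to\infty$, because $\int h=1$ and $v_0$ has bounded oscillation. So for small $\bar y$, (6) gives $F^0_{yy}>0$ on $\Sigma$.

Let $\varpi(y,k)$ be the minimum of $c_{yy}(\cdot,y)$ over the closure of $X_=(y,k)$. This is the minimum of a non-constant affine function over a ball. It is therefore smooth in $(y,k)$, and is attained at a single non-degenerate boundary point with positive inward derivative. Hence the data are critical provided $\varpi(y,v_0')-v_0''$ is non-negative and has a single zero, at which its second derivative is positive.

Fix $y_1\in Y$, and let $p_0>0$ be the value of this function at $y_1$. Choose $\zeta\in C_c^\infty(\mathbb R)$ such that $\zeta'$ has a unique maximum point, which is non-degenerate. Replace $v_0'$ by $v_0'+\alpha\delta\,\zeta((y-y_1)/\delta)$. In the variable $z=(y-y_1)/\delta$, the function $\varpi-v_0''$ converges in $C^2_{loc}$ to $p_0-\alpha\zeta'(z)$ as $\delta\to0$, uniformly for bounded $\alpha$.

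For small $\delta$, take the first $\alpha>0$ for which its minimum is zero. That zero is unique and non-degenerate. Moreover $\tilde M'=\int F_{yy}\,d\mu_y>0$. The resulting data are critical, and part 1 applies. ∎

**Remark 11.** In Theorem 3, for odd $m$, almost every angle gives a nowhere smooth map. In the setting of Theorem 7, the proof above shows that the irrational case persists under perturbation of one-parameter families, but it does not estimate the measure of the corresponding parameters. Theorem 7 also makes no assertion about data far from critical, or about $m=2$.

## References

[1] O. Abdul Halim, D. Omarov and B. Pass. Semi-discrete multi-to-one dimensional variational problems. arXiv:2508.09490.

[2] V. I. Arnold and V. A. Vassiliev. Newton's Principia read 300 years later. *Notices Amer. Math. Soc.* 36, 1989.

[3] A. Blanchet and G. Carlier. Optimal transport and Cournot–Nash equilibria. *Math. Oper. Res.* 41, 2016.

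[4] S. Chen, Q.-R. Li, Y. Li, J. Liu and X. Wu. Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.

[5] P.-A. Chiappori, R. J. McCann and B. Pass. Multi- to one-dimensional optimal transport. *Comm. Pure Appl. Math.* 70, 2017.

[6] G. De Philippis and A. Figalli. Partial regularity for optimal transport maps. *Publ. Math. Inst. Hautes Études Sci.* 121, 2015.

[7] A. Denjoy. Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* 11, 1932.

[8] S. Dyatlov, J. Wang and M. Zworski. Mathematics of internal waves in a 2-dimensional aquarium. *Anal. PDE* 18, 2025.

[9] F. John. The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.* 63, 1941.

[10] R. J. McCann and B. Pass. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.* 238, 2020. Numbering as in arXiv:1805.11187.

[11] L. Nenna and B. Pass. Variational problems involving unequal dimensional optimal transport. *J. Math. Pures Appl.* 139, 2020. arXiv:1904.00939.

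[12] L. Nenna and B. Pass. A note on Cournot–Nash equilibria and optimal transport between unequal dimensions. arXiv:2209.14888.

[13] B. Pass. Regularity of optimal transportation between spaces with different dimensions. arXiv:1008.1544.

[14] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[15] H. Whitney. Differentiable even functions. *Duke Math. J.* 10, 1943.
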